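# When Is Frank-Wolfe an Adaptive Adversary? Tight Bounds for Reusing One Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast implementations of Frank-Wolfe over the convex hull of $n$ points in $\mathbb R^d$ search for directions inside a Johnson-Lindenstrauss (JL) sketch. Each gradient depends on earlier answers, so [Song, Xu, Yang and Zhang, 2022] treat the algorithm as an adaptive adversary and keep $\widetilde O(d)$ sketches. We ask how much harm Frank-Wolfe, run on a fixed convex function, can do to a single sketch with $m$ rows. We determine the worst-case error in high dimension, up to absolute constants, for every concave modulus of continuity of the gradient. For $\nu$-Hölder gradients the answer is as follows.

- With the standard step size, the error after $T\le\sqrt n$ steps is $\Theta\big(T^{-\nu}+\min\{1,\,T^{(1-\nu)/2}\sqrt{\log n/m}\}\big)$. One sketch lasts forever if the gradient is Lipschitz. Otherwise Frank-Wolfe can break it and climb back to constant error.
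- With exact line search, $\Theta(\epsilon^{-1-1/\nu}\log n)$ rows are necessary and sufficient for error $\epsilon$. With fewer rows the algorithm can stall permanently.

The upper bounds use a Gaussian matrix and do not depend on $d$. The lower bounds hold for every oblivious JL distribution.

## 1 Introduction

The expensive step of the Frank-Wolfe (FW) algorithm is the direction search: among $n$ atoms, find the one whose inner product with the gradient is smallest. Xu, Song and Shrivastava [XSS21] accelerate this step by hashing. Song, Xu, Yang and Zhang [SXYZ22] first project the atoms and the gradient to low dimension.

The JL lemma does not apply directly, because the current gradient depends on the projection through all earlier answers. The remedy in [SXYZ22] is a union bound over a net of all possible queries, which requires $\widetilde O(d)$ projections and causes the $nd^{1.37\ldots}$ term in their preprocessing time. Later general-purpose defenses use about $\sqrt T$ copies for $T$ queries.

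These defenses protect against an opponent who picks queries freely. FW has much less freedom. Its objective is convex and is fixed before the sketch is drawn, and all it does is average the atoms it receives. This raises a question.

> *Can Frank-Wolfe itself break a reused sketch, and by how much?*

We show that the answer is governed by one quantity. If the gradient has modulus of continuity $\omega$, then $T$ steps can turn the usual JL distortion $\sqrt{\log n/m}$ into an error
$$A(T)\cdot\sqrt{\log n/m},\qquad A(T):=\sqrt T\cdot\omega(1/\sqrt T),$$
and no more.

The reason is as follows. Each selected atom is slightly correlated with the sketch. In an average of $T$ such atoms the correlation survives, while the norm shrinks to $1/\sqrt T$. The gradient can stretch this average to length $\omega(1/\sqrt T)$, and the correlation is stretched with it. The main work is to build one convex function on which unmodified FW collects the atoms, stretches their average, and is misled by the result.

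There are three consequences.

1. For the smooth objectives of [SXYZ22], $A(T)$ is constant. One sketch can replace their $\widetilde O(d)$ sketches, for an unlimited number of steps.
2. This is an exact threshold. For every modulus weaker than Lipschitz, $A(T)\to\infty$ and FW is a real adversary.
3. Reuse has a price even for smooth objectives. If the gradient vanishes at the optimum, fresh sketches reach error $O(\log n/m)$, while a reused sketch reaches only $\Theta(\sqrt{\log n/m})$.

**Roadmap.** Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states the main theorem and derives it from the later sections. Section 5 concludes. Section 6 collects standard tools, and Section 7 proves the upper bounds. Section 8 builds the hard atom set. Sections 9 and 10 prove the lower bounds for the two step rules.

## 2 Related work

### 2.1 Frank-Wolfe with Randomized Direction Search

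FW [FW56] has error $O(1/T)$ on smooth objectives and tolerates an inexact direction search [Jag13]. Nesterov [Nes18] gives the rate $O(T^{-\nu})$ for Hölder gradients, and a nonsmooth example on which FW fails. Lemma 9.1 is a smoothed example of that kind. The randomized variants in [KPA18, PPT26] draw new randomness at each step, as does the coordinate sampling of [CHW12]. The works closest to ours are [XSS21, SXYZ22], which reuse randomness and pay for a net.

### 2.2 Sketches under Adaptive Queries

The known general defenses use nets [CN20, CN22] or differential privacy [HKM+20]. Privacy was extended to search in [FFL+25] under a sparsity assumption, and in [AHKO26] with a larger query exponent. The latter also obtains robustness from exact sampling, with a query time that depends on the data.

Attacks on linear sketches appear in [HW13, CN20, CS26]. Their adversaries choose queries directly. We borrow from them the idea of adding up many weakly correlated vectors.

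For reused *samples*, Livni [Liv22] asks whether gradient descent is a harmful adaptive analyst, and encodes an analyst in a convex function; see also [AKL21]. Banerjee, Li and Zhou [BLZ24] control sample reuse in terms of the Gaussian width of the gradients. Our upper bound also uses a Gaussian width, which we bound by a standard comparison argument. Our lower bounds use chain functions in the style of [Nes04], and the random rotation familiar from JL lower bounds [KMN11]. We know of no earlier lower bound for FW with a reused sketch.

## 3 Frank-Wolfe with One Sketch

### 3.1 Problem Formulation

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\langle x,y\rangle_\Pi=\langle\Pi x,\Pi y\rangle$. The letters $c,C$ denote positive absolute constants, which are fixed when they carry a subscript. Throughout, $n$ is at least a large constant, $m\ge\ln n$, and
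$$r:=\sqrt{\ln n/m}\le1 .$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(1)$. A function $f$ is *$\omega$-smooth* if $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ on $\mathbb R^d$.

**Problem Settings.** An *instance* consists of a set $S$ of at most $n$ atoms in the unit ball of $\mathbb R^d$, a convex $\omega$-smooth function $f$, and a point $w_0$ in $\mathcal B=\operatorname{conv}(S)$. It is fixed before the sketch is drawn. Let $w^*$ minimize $f$ over $\mathcal B$, and put $G=\|\nabla f(w^*)\|$.

**Definition 3.1.** A distribution of matrices $\Pi\in\mathbb R^{m\times d}$ is a *JL distribution* if every unit vector $x$ satisfies
$$\Pr\big[\,|\|\Pi x\|^2-1|>0.01\,\big]\le n^{-3}.$$
The *Gaussian sketch* has independent $N(0,1/m)$ entries. It is a JL distribution when $m\ge C\ln n$.

### 3.2 The Algorithm

> **Algorithm 1.** Draw $\Pi$ once and store $\Pi s$ for all $s\in S$. For $t=1,2,\dots$:
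> 1. Choose $s_t\in\arg\min_{s\in S}\langle s,\nabla f(w_{t-1})\rangle_\Pi$.
> 2. Set $w_t=(1-\eta_t)w_{t-1}+\eta_ts_t$.

The *standard rule* is $\eta_t=2/(t+1)$. It gives $w_t=\sum_{k\le t}\frac{2k}{t(t+1)}s_k$. *Line search* takes the smallest $\eta_t\in[0,1]$ that minimizes the true value $f(w_t)$. We write $\mathrm{err}_t=f(w_t)-f(w^*)$. All our results hold however ties in step 1 are broken.

## 4 Convergence and Sketch Size Analysis

Table 1 compares our bounds with the two standard ways of making a sketch safe. At the same accuracy, $\sqrt T$ copies would amount to $\widetilde O(\epsilon^{-2.5})$ rows in the Lipschitz case.

| References/Statements | Lipschitz gradient | $\nu$-Hölder gradient |
|---|---|---|
| Net over all queries [CN22, SXYZ22] | $\widetilde O(d\,\epsilon^{-2})$ | $\widetilde O(d\,\epsilon^{-2})$ |
| A fresh sketch at every step | $\widetilde O(\epsilon^{-3})$ | $\widetilde O(\epsilon^{-2-1/\nu})$ |
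| One sketch, Corollary 4.3 | $\Theta(\epsilon^{-2}\log n)$ | $\Theta(\epsilon^{-1-1/\nu}\log n)$ |

*Table 1. Total number of sketch rows for error $\epsilon$, when $G\le1$ and the smoothness constant is 1.*

For the standard rule and for line search respectively, define
$$\Psi_{\rm std}(T)=\omega(1/T)+\min\{\omega(1),\,rA(T)\},\qquad \Psi_{\rm ls}(T)=\min_{K\in[T]}\big\{\omega(1/K)+rA(K)\big\}.$$

**Theorem 4.1 (Main result).** Fix a modulus $\omega$ and one of the two step rules, and let $\Psi$ be the corresponding function.

- **Upper bound.** For every $d$, every $T$ and every instance with $G\le\omega(1)$, the Gaussian sketch gives $\mathrm{err}_T\le C\,\Psi(T)$ with probability at least $1-n^{-2}$.
- **Lower bound.** Let $d\ge Cmn$ and $T\le\sqrt n$. For every JL distribution there is an instance with $G=0$ on which $\mathrm{err}_T\ge c\,\Psi(T)$ with probability at least $1/5$.

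**Corollary 4.2 (Lipschitz gradients are the threshold).**

- Let $\omega(t)=\beta t$ and use the Gaussian sketch with either rule. With probability at least $1-n^{-2}$, we have $\mathrm{err}_T\le16\beta/T+C(\beta+G)r$ for all $T$ simultaneously.
- Let $\omega(t)/t\to\infty$ as $t\to0$, and use the standard rule. Fix any $M\ge1$. For large $T$, put $n=T^2$, $m=\lceil M\ln n\rceil$ and $d\ge Cmn$. Then every JL distribution has an instance with $G=0$ on which $\mathrm{err}_T\ge c\,\omega(1)$ with probability at least $1/5$.

**Corollary 4.3 (Optimal number of rows).** Let $\omega(t)=t^\nu$ with $\nu\in(0,1]$, let $\epsilon\le c$, and let $n\ge\epsilon^{-2/\nu}$.

- If $G\le1$, a Gaussian sketch with $O_\nu(\epsilon^{-1-1/\nu}\log n)$ rows reaches error $\epsilon$ in $O_\nu(\epsilon^{-1/\nu})$ steps of either rule, with probability at least $1-n^{-2}$.
- If $m\le c_\nu\epsilon^{-1-1/\nu}\log n$ and $d\ge Cmn$, every JL distribution has an instance with $G=0$ on which line search never reaches error $\epsilon$, with probability at least $1/5$.

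The loss is caused by reuse. With a fresh sketch at every step, the factor $A(T)$ is replaced by $\omega(1)$ (Proposition 7.4).

### 4.1 Proof of Theorem 4.1 and the Corollaries

**Upper bound.** Since $A(T)\ge\omega(1)\ge G$, Theorem 7.3 gives $\mathrm{err}_T\le16\omega(1/T)+CrA(T)$. Convexity also gives
$$\mathrm{err}_T\le2\|\nabla f(w_T)\|\le2(G+\omega(2))\le6\omega(1).$$
This settles the standard rule. Line search never increases $f$, so for it we apply Theorem 7.3 at the best $K\le T$.

**Lower bound, standard rule.** If $T\ge C_3/r$, use whichever of Lemma 9.1 and Theorem 9.2 gives the larger error. Otherwise $rA(T)\le rT\omega(1/T)\le C_3\,\omega(1/T)$ by (2) below, and Lemma 9.1 suffices.

**Lower bound, line search.** Call $K$ *large* if $K\ge C_2/r$ and $rA(K)\ge\omega(1/K)$, where $C_2\ge200$ is defined in Section 8.3. If $K$ is not large, then $rA(K)\le C_2\,\omega(1/K)$ by (2).

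If $T$ is not large, then $\Psi_{\rm ls}(T)\le C\omega(1/T)$, and we apply Theorem 10.1(a) with $K=T$. Otherwise let $K\le T$ be the least large integer. Then $K\ge2$ and
$$\Psi_{\rm ls}(T)\le(1+C_2)\,\omega\big(1/(K-1)\big)\le2(1+C_2)\,\omega(1/K),$$
so Theorem 10.1(b) applies.

**Corollary 4.2.** The first part is contained in Theorem 7.3. In the second, $r$ stays bounded below while $A(T)\to\infty$, so $\Psi_{\rm std}(T)\ge\omega(1)$ for large $T$.

**Corollary 4.3.** Here $A(T)=T^{(1-\nu)/2}$. The first part is Theorem 7.3 with $T=\lceil(32/\epsilon)^{1/\nu}\rceil$.

For the second, let $c_1\le1$ be the constant of Theorem 10.1, and put $K=\lfloor(c_1/(2\epsilon))^{1/\nu}\rfloor\le\sqrt n$. For small enough $c_\nu$ we have $r\ge C_2K^{-(1+\nu)/2}$, so $K$ is large. Theorem 10.1(b) then keeps the error at least $c_1K^{-\nu}\ge2\epsilon$ forever. ∎

## 5 Conclusion

We determined how adversarial Frank-Wolfe is toward a reused sketch. With a Lipschitz gradient it needs no protection, and with any weaker modulus it can attack the sketch on its own. For this algorithm, no oblivious JL distribution improves on the Gaussian one by more than a constant factor.

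The lower bounds concern Algorithm 1, and the hard instances depend on the horizon or the target accuracy. They do not cover data-dependent sketches, or methods that add noise or recheck candidates against the exact atoms. We leave open whether quadratic objectives also separate fresh sketches from reused ones.

## 6 Preliminary

### 6.1 Moduli

Concavity gives $\omega(\alpha t)\le\max\{1,\alpha\}\,\omega(t)$. Hence, for $L>0$,
$$\min\{1,Lt\}\le\omega(t)/\omega(1/L).\tag{1}$$
For $1\le K\le T$ it also gives
$$\omega(1)\le A(T)\le T\,\omega(1/T),\qquad A(T)\le\sqrt{T/K}\,A(K).\tag{2}$$

Our hard instances have atoms of norm at most 2. Replacing $(S,f,w_0)$ by $(S/2,\ f(2\,\cdot)/4,\ w_0/2)$ preserves $\omega$-smoothness, halves every iterate, and divides every error by 4. We apply this rescaling silently.

Let $h$ be the one-sided Huber function, defined by $h(0)=0$ and $h'(x)=\min\{1,\max\{x,0\}\}$. It is convex and nondecreasing. It equals $0$ for $x\le0$, $x^2/2$ on $[0,1]$, and $x-1/2$ for $x\ge1$. The gradient of $y\mapsto h(\|y\|)$ is $\operatorname{clip}(y)=y/\max\{1,\|y\|\}$, which is 1-Lipschitz.

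### 6.2 Probability Tools

We use Gaussian concentration, $\chi^2$ tail bounds, and the Sudakov-Fernique inequality [Ver18]. The last says that finite centered Gaussian processes with $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$ satisfy $\mathbb E\max X_i\le\mathbb E\max Y_i$.

The expected maximum of $J\ge2$ centered Gaussians of variance at most 1 is at most $\sqrt{2\ln J}$. For independent standard Gaussians $g_j$, we have $\mathbb E\max g_j\ge c\sqrt{\ln J}$ and $\mathbb E\max g_j^2\le C\ln J$.

**Lemma 6.1 ([JM19, Theorem 1(i)]).** Let $Z$ be the upper-left $m\times N$ block of a Haar orthogonal $d\times d$ matrix. The total variation distance between $\sqrt dZ$ and a standard Gaussian matrix tends to 0 along every sequence with $mN/d\to0$. In particular, it is at most $0.01$ when $d\ge CmN$.

**Lemma 6.2.** Fix an orthonormal family of at most $n$ vectors, and let $\|\cdot\|_1$ refer to coordinates in this family. If $\Pi$ has a JL distribution, then with probability at least $1-1/n$,
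$$|\langle x,y\rangle_\Pi-\langle x,y\rangle|\le0.01\,\|x\|_1\|y\|_1\quad\text{for all $x,y$ in the span.}\tag{E1}$$

*Proof.* Apply Definition 3.1 to each member $b$ of the family, and to $(b\pm b')/\sqrt2$ for each pair. These are at most $n^2$ vectors. Polarization gives (E1) for members of the family, and bilinearity extends it to the span. ∎

## 7 Upper Bounds

### 7.1 Distortion on Reachable Gradients

For a finite set $\Gamma\subset\mathbb R^d$ and $\gamma\sim N(0,I)$, define
$$W(\Gamma)=\mathbb E\max_{g\in\Gamma}\langle\gamma,g\rangle,\qquad\Delta(\Gamma)=\max_{s\in S,\,g\in\Gamma}|\langle s,g\rangle_\Pi-\langle s,g\rangle| .$$

**Lemma 7.1.** Let $\Gamma$ be fixed and lie in the ball of radius $R$. With probability at least $1-n^{-2}$, the Gaussian sketch satisfies $\Delta(\Gamma)\le C(W(\Gamma)/\sqrt m+Rr)$.

*Proof.* Fix a nonzero atom $s$. By scaling we may assume $\|s\|=1$. Let $P$ project onto $s^\perp$. Then
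$$\langle s,g\rangle_\Pi-\langle s,g\rangle=\langle s,g\rangle(\|\Pi s\|^2-1)+\langle\Pi s,\Pi Pg\rangle .$$
Except with probability $n^{-3}/2$, we have $|\|\Pi s\|^2-1|\le Cr$, and so $\|\Pi s\|\le C$.

The matrix $\Pi P$ is independent of $\Pi s$. Given $\Pi s$, the last term is therefore distributed as $\|\Pi s\|\langle\gamma,Pg\rangle/\sqrt m$, jointly in $g$. Sudakov-Fernique gives $W(P\Gamma)\le W(\Gamma)$. By concentration and symmetry,
$$\max_g|\langle\gamma,Pg\rangle|\le W(\Gamma)+CR\sqrt{\ln n}$$
except with probability $n^{-3}/2$. A union bound over $s$ finishes the proof. ∎

Let $V_T$ be the set of points that the step rule produces from $w_0$ using *any* sequence of fewer than $T$ atoms. This set does not depend on $\Pi$, and $|V_T|\le n^T$. Put $\Gamma_T=\nabla f(V_T)$.

**Lemma 7.2.** $W(\Gamma_T)\le2\sqrt{2\ln n}\,A(T)$.

*Proof.* For $w\in V_T$, let $Y_w=\omega(T^{-1/2})\big(\zeta_w+\sqrt T\langle\gamma,w\rangle\big)$, where the $\zeta_w$ are standard Gaussians independent of each other and of $\gamma$. For $w\ne w'$,
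$$\|\nabla f(w)-\nabla f(w')\|^2\le\omega(T^{-1/2})^2\max\{1,\,T\|w-w'\|^2\}\le\mathbb E(Y_w-Y_{w'})^2 .$$
Thus $W(\Gamma_T)\le\mathbb E\max Y_w$. We have $\mathbb E\max\zeta_w\le\sqrt{2T\ln n}$. Since $V_T\subset\operatorname{conv}(S)$, we also have $\mathbb E\max_w\langle\gamma,w\rangle\le\sqrt{2\ln n}$. ∎

### 7.2 Convergence

**Theorem 7.3.** For either rule, every instance and every $T$, the Gaussian sketch gives
$$\mathrm{err}_T\le16\,\omega(1/T)+C\,(G+A(T))\,r$$
with probability at least $1-n^{-2}$. If $\omega(t)=\beta t$, this holds for all $T$ simultaneously.

*Proof.* Gradients on $\mathcal B$ have norm at most $G+\omega(2)\le G+2A(T)$. By Lemmas 7.1 and 7.2, the event $\Delta:=\Delta(\Gamma_T)\le C(G+A(T))r$ has the stated probability.

For $t\le T$, the atom $s_t$ minimizes the true inner product up to $2\Delta$. Convexity then gives $\langle\nabla f(w_{t-1}),s_t-w_{t-1}\rangle\le-\mathrm{err}_{t-1}+2\Delta$. Since $\|s_t-w_{t-1}\|\le2$, both rules satisfy
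$$\mathrm{err}_t\le(1-\eta)\,\mathrm{err}_{t-1}+2\eta\Delta+2\eta\,\omega(2\eta),\qquad\eta=\tfrac2{t+1}.\tag{3}$$
Multiply by $t(t+1)$, and use $t\,\omega(4/(t+1))\le4T\omega(1/T)$:
$$t(t+1)\,\mathrm{err}_t\le(t-1)t\,\mathrm{err}_{t-1}+4t\Delta+16T\omega(1/T).$$
Summing over $t\in[T]$ gives $\mathrm{err}_T\le2\Delta+16\omega(1/T)$.

If $\omega(t)=\beta t$, then $A(T)=\beta$. The events above then decrease with $T$, so their intersection has probability at least $1-n^{-2}$. ∎

If step 1 is solved only up to additive error $\xi$, the same proof adds $\xi$ to the bound. Any search structure with that guarantee on the $m$-dimensional points can therefore be used in step 1.

### 7.3 Comparison with Fresh Sketches

**Proposition 7.4.** Suppose each step draws a new Gaussian sketch, and let $T\le n$. With probability at least $1-1/n$,
$$\mathrm{err}_T\le16\,\omega(1/T)+C(G+\omega(1))\,r .$$
If also $\omega(t)=\beta t$ and $G=0$, then $\mathrm{err}_T\le32\beta/(T+1)+C\beta r^2$ on the same event.

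*Proof.* At step $t$, condition on the past and apply Lemma 7.1 to the single current gradient. After a union bound, (3) holds for all $t\le T$ with $\Delta=Cr\|\nabla f(w_{t-1})\|$. This gives the first claim.

In the second case, $w^*$ is a global minimizer, so $\|\nabla f(w_{t-1})\|^2\le2\beta\,\mathrm{err}_{t-1}$. Hence $2\Delta\le\frac14\mathrm{err}_{t-1}+B$, where $B=8C^2\beta r^2$. The numbers $y_t=\mathrm{err}_t-\frac43B$ satisfy $y_0\le2\beta$ and
$$y_t\le\Big(1-\frac3{2(t+1)}\Big)y_{t-1}+\frac{16\beta}{(t+1)^2}.$$
Induction gives $y_t\le32\beta/(t+1)$. ∎

## 8 The Hard Atom Set

From now on, $\Pi$ has an arbitrary JL distribution and $d\ge Cmn$.

### 8.1 Atoms and Queries

Let $1\le K\le\sqrt n$ and $J=\lfloor\sqrt n/8\rfloor$. A *frame* is an orthonormal family consisting of a *target* $a$, *clock vectors* $u_k$, and *tags* $e_{k,j}$, for $0\le k\le2K$ and $j\in[J]$. Put
$$S'=\{0\}\cup\{u_k+e_{k,j}\}_{k,j},\qquad S=S'+\{0,a\}.$$
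The frame has $N\le n$ vectors, and $|S|\le n$. An atom *contains $a$* if it lies in $S'+a$. Because $S$ is a sum of two sets,
$$\langle a,g\rangle_\Pi<0\ \Longrightarrow\ \text{every minimizer of }\langle s,g\rangle_\Pi\text{ over $S$ contains }a.\tag{4}$$

Our objectives make FW issue the queries
$$q_k=a+v_k,\qquad v_k=\chi_k(u_{k-1}-2u_k),$$
where $\chi_k\in[0.09,0.1]$ are fixed numbers. Note that $\|v_k\|\le1/4$.

**Lemma 8.1.** Under (E1), every minimizer of $\langle s,q_k\rangle_\Pi$ over $S$ has the form $u_k+e_{k,j}$, where $j$ minimizes $\langle e_{k,j},q_k\rangle_\Pi$.

*Proof.* The atoms $u_k+e_{k,j}$ have true inner product $-2\chi_k\le-0.18$ with $q_k$. All other atoms have a nonnegative one. The sketch changes each value by at most $0.01\cdot3\cdot1.3<0.04$. ∎

### 8.2 The Selected Tags Are Biased

Every tag is orthogonal to $a$. In the sketch, however, the selected tags point against $a$ on average.

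**Lemma 8.2.** There are constants $c_0\le1$, $C_1\ge1$ and $K_0$ with the following property. Let $K_0\le K\le\sqrt n$. Fix $I\subset[2K]$ with $|I|=K$, and fix $(\chi_k)_{k\in I}$. Then there is a frame for which, with probability at least $1/5$ over $\Pi$, all of the following hold.

- The event (E1) holds.
- For each $k\in I$, the minimizer $j_k$ of $\langle e_{k,j},q_k\rangle_\Pi$ is unique.
- Some $\rho\ge c_0r$ satisfies
$$\sum_{k\in I}\langle a,e_{k,j_k}\rangle_\Pi\le-K\rho,\qquad\max_{k,j}|\langle a,e_{k,j}\rangle_\Pi|\le C_1\rho .\tag{E2}$$

*Proof.* We take the frame to be the columns of a uniformly random orthonormal matrix $U\in\mathbb R^{d\times N}$, independent of $\Pi$. Averaging then yields a fixed frame.

**Reduction to Gaussian vectors.** Fix $\Pi\ne0$ and put $\Sigma=\Pi\Pi^\top/d$. Write $\Pi=\sqrt d\,\Sigma^{1/2}Q$, where $Q$ has orthonormal rows. Then $QU$ is distributed as the block $Z$ of Lemma 6.1. At a cost of $0.01$ in probability, we may assume that the sketches of the frame vectors are independent $N(0,\Sigma)$ vectors.

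Write $\Pi e_{k,j}=\Sigma^{1/2}\gamma_{k,j}$ with standard Gaussian $\gamma_{k,j}$, and put
$$x=\Sigma^{1/2}\Pi a,\qquad z_k=\Sigma^{1/2}\Pi v_k,\qquad\sigma^2=\operatorname{tr}(\Sigma^2).$$
Then $\langle a,e_{k,j}\rangle_\Pi=\langle\gamma_{k,j},x\rangle$ and $\langle e_{k,j},q_k\rangle_\Pi=\langle\gamma_{k,j},x+z_k\rangle$.

We have $\mathbb E\|x\|^2=\sigma^2$ and $\mathbb E\|x\|^4\le3\sigma^4$. By the Paley-Zygmund inequality, $\|x\|^2\ge\sigma^2/8$ with probability at least $49/192>0.255$. Condition on a value of $\Pi a$ for which this holds. Almost surely $x\pm z_k\ne0$, and so $j_k$ is unique.

**The mean bias.** Let $\mu$ be the expected maximum of $J$ independent standard Gaussians, so $\mu\ge c\sqrt{\ln n}$. Put $\rho=\mu\|x\|/8$ and $B_k=\langle\gamma_{k,j_k},x\rangle$. The choice of $j_k$ depends only on the components of the $\gamma_{k,j}$ along $x+z_k$. Therefore
$$\mathbb E[B_k\mid z_k]=-\mu\Big\langle x,\frac{x+z_k}{\|x+z_k\|}\Big\rangle .$$

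Let $p_\pm=x\pm z_k$, and let $\theta$ be the angle between these two vectors. Since $x=(p_++p_-)/2$,
$$\Big\langle x,\frac{p_+}{\|p_+\|}+\frac{p_-}{\|p_-\|}\Big\rangle=\frac{\|p_+\|+\|p_-\|}2\,(1+\cos\theta).$$
This quantity is always nonnegative. It is at least $\|x\|$ when $\|z_k\|\le\|x\|$, because then $\cos\theta\ge0$. That event has probability at least $1/2$, since $\mathbb E\|z_k\|^2\le\sigma^2/16\le\|x\|^2/2$. As $z_k$ is symmetric, we obtain
$$\mathbb EB_k\le-\mu\|x\|/4=-2\rho .$$

**Concentration.** We have $\mathbb EB_k^2\le C\|x\|^2\ln J\le C\rho^2$. Under our conditioning, $B_k$ and $B_l$ are independent when $|k-l|\ge2$. So $\sum_{k\in I}B_k$ has variance at most $CK\rho^2$. For large $K_0$, Chebyshev's inequality gives the first part of (E2) except with probability $0.01$.

A union bound gives $\max_{k,j}|\langle\gamma_{k,j},x\rangle|\le2\|x\|\sqrt{\ln n}\le C_1\rho$, except with probability $2/n\le0.01$. This is the second part.

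**The size of $\rho$.** Now remove the conditioning. By Markov's inequality, $\|\Pi a\|^2\le100\operatorname{tr}\Sigma$ except with probability $0.01$. For each $\Pi\neq0$, all the events so far depend only on $\Pi U$. They hold together with probability at least $0.215$ over the true $U$.

By Lemma 6.2, (E1) fails with probability at most $0.01$ over $(\Pi,U)$. When it holds, $\Pi\ne0$ and $\|\Pi a\|^2\ge0.99$. Thus, with probability at least $1/5$, all the events hold and
$$\sigma\ge\operatorname{tr}\Sigma/\sqrt m\ge0.0099/\sqrt m .$$
It follows that $\rho\ge\mu\sigma/(8\sqrt8)\ge c_0r$. ∎

### 8.3 A Convex Amplifier

Let $P_k$ project onto the span of $\{e_{k,j}\}_j$, and let $\tau=1/(20K)$. Define the convex function
$$H(w)=\frac\tau{\sqrt K}\sum_{k\in I}h\Big(\frac{\|P_kw\|}\tau\Big),\qquad\nabla H(w)=\frac1{\sqrt K}\sum_{k\in I}\operatorname{clip}\Big(\frac{P_kw}\tau\Big).$$
A tag of weight about $1/K$ in $w$ thus receives weight $1/\sqrt K$ in the gradient.

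The blocks are orthogonal, so $\|\nabla H\|\le1$ and $\nabla H$ is $20\sqrt K$-Lipschitz. Points of $\mathcal B$ have nonnegative coordinates and total tag weight at most 1. Hence, for $w,p\in\mathcal B$,
$$0\le H(w)\le K^{-1/2},\qquad0\le\langle\nabla H(w),p\rangle\le K^{-1/2}.\tag{5}$$

Put $C_2=\max\{K_0,200/c_0\}$ and $\lambda=20/(c_0r\sqrt K)$. If $K\ge C_2/r$, then Lemma 8.2 applies, and
$$\lambda/\sqrt K\le0.1,\qquad\lambda\sqrt K\rho\ge20 .\tag{6}$$

**Lemma 8.3.** Let $K\ge C_2/r$, let $b$ be a unit vector, and let $\kappa\in\mathbb R$. Put $\ell(w)=\langle b,w\rangle+\lambda H(w)-\kappa$. Then $\Phi=h\circ\ell$ is convex, and
$$\|\nabla\Phi(x)-\nabla\Phi(y)\|\le\frac{C\,\omega(\|x-y\|)}{\min\{\omega(1),\,rA(K)\}} .$$

*Proof.* Convexity holds because $\ell$ is convex and $h$ is convex and nondecreasing. Let $t=\|x-y\|$. Since $\nabla\Phi=h'(\ell)\nabla\ell$ and $\|\nabla\ell\|\le1+\lambda$, the left side is at most
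$$\lambda\min\{2,20\sqrt Kt\}+(1+\lambda)\min\{1,(1+\lambda)t\}.$$
If $\lambda\le1$, the second term is at most $4\min\{1,t\}$. If $1<\lambda\le\sqrt K$, it is at most $4\lambda\min\{1,\sqrt Kt\}$. By (1), the total is at most
$$\Big(\frac{24\lambda}{\omega(1/\sqrt K)}+\frac4{\omega(1)}\Big)\omega(t)=\Big(\frac{480}{c_0\,rA(K)}+\frac4{\omega(1)}\Big)\omega(t).\qquad∎$$

Every objective below is nonnegative and vanishes at $0\in S$, so $f(w^*)=0$ and $G=0$. Multiplying an objective by a positive number does not change the iterates. We therefore analyze an unnormalized function $F$, and take $f$ to be a multiple of it.

## 9 Lower Bound for the Standard Step Size

### 9.1 The Optimization Term

**Lemma 9.1.** For every $T$ there is an instance with $G=0$ on which $\mathrm{err}_T\ge c\,\omega(1/T)$ with probability at least $1-1/n$.

*Proof.* Take orthonormal vectors $a,b$, the atoms $S=\{0,a+b,a-b\}$, and $w_0=a+b$. Let
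$$F(w)=\tfrac12h(\langle a,w\rangle)+\tfrac1{T+1}h\big((T+1)|\langle b,w\rangle|\big).$$
Over a distance $t$, its gradient changes by at most $3\min\{1,Tt\}$. By (1), $f=\omega(1/T)F/3$ is $\omega$-smooth.

Write $y_t=\langle b,w_t\rangle$. Suppose $\langle a,w_t\rangle=1$ and $|y_t|\ge1/(T+1)$. Then the gradient is $a/2+\operatorname{sgn}(y_t)b$, and the three true inner products are $0$, $3/2$ and $-1/2$. Under (E1), the next atom is $a-\operatorname{sgn}(y_t)b$.

Induction gives, for $1\le t\le T$,
$$\langle a,w_t\rangle=1,\qquad y_t=(-1)^t\,\frac{2\lceil t/2\rceil}{t(t+1)} .$$
Hence $F(w_T)\ge1/4$. ∎

### 9.2 The Adaptivity Term

**Theorem 9.2.** There is a constant $C_3$ such that the following holds whenever $C_3/r\le T\le\sqrt n$. There is an instance with $G=0$ on which the standard rule gives $\mathrm{err}_T\ge c\min\{\omega(1),rA(T)\}$ with probability at least $1/5$.

*Proof.* FW will collect tags for $2K$ steps and then move uphill for $L$ steps, where
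$$K=\Big\lceil\frac T{2+1/(6C_1)}\Big\rceil,\qquad L=T-2K .$$
For large $C_3$,
$$K\ge T/3\ge C_2/r,\qquad\frac T{26C_1}\le L\le\frac K{6C_1}.$$
Take $I=\{K+1,\dots,2K\}$ and all $\chi_k=0.1$. Use the frame of Lemma 8.2, and work on its event.

**The objective.** Let $H_t$ be the value of $H$ at $\sum_{k=1}^t\frac{2k}{t(t+1)}(u_k+e_{k,i_k})$. This number does not depend on the indices $i_k$. It is 0 for $t\le K$.

For $k>K$ and $t\le3K$, we have $\frac{2k}{t(t+1)}\ge\frac2{9K}\ge\tau$. So for $K\le t\le2K$,
$$\sqrt K\,H_t=1-\frac{K(K+1)}{t(t+1)}-\frac{(t-K)\tau}2 .$$
For $K<t\le2K$, this gives
$$\sqrt K\,(H_t-H_{t-1})=\frac{2K(K+1)}{(t-1)t(t+1)}-\frac\tau2\ge\frac1{5K}.\tag{7}$$

Put $\ell_0=\lambda K^{-3/2}/5$, which is at most $1/(50K)$ by (6). Define
$$\ell(w)=\langle a,w\rangle+\lambda\big(H(w)-H_{2K-1}\big),\qquad F(w)=h(\ell(w))+\frac{\ell_0}K\sum_{k=1}^{2K}h(\langle q_k,w\rangle),$$
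and start at $w_0=u_0+e_{0,1}$.

Over a distance $t$, the gradient of the second term of $F$ changes by at most $3\ell_0\min\{1,t\}$. By Lemma 8.3 and (1), the function $f=c\min\{\omega(1),rA(K)\}F$ is convex and $\omega$-smooth.

**Collecting tags.** We claim that for $t\le2K$, the gradient at $w_{t-1}$ is a positive multiple of $q_t$. Lemma 8.1 then gives $s_t=u_t+e_{t,j}$, with $j=j_t$ when $t\in I$.

Assume the claim for all earlier steps. Then $\langle a,w_{t-1}\rangle=0$, and $H(w_{t-1})\le H_{2K-1}$ by (7). So $\ell(w_{t-1})\le0$, and the first term of $F$ has zero gradient.

The weights of $u_0,\dots,u_{t-1}$ in $w_{t-1}$ are nondecreasing, the last of them is positive, and all later clock weights are zero. Hence $\langle q_k,w_{t-1}\rangle>0$ exactly when $k=t$. This proves the claim. By (7), we also have $\ell(w_{2K})\ge\ell_0$.

**Moving uphill.** We claim that $s_{2K+1},\dots,s_T$ all contain $a$. Suppose this holds through step $t$, where $2K\le t\le T$. Then
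$$w_t=(1-x_t)w_{2K}+x_tp,\qquad x_t=1-\frac{2K(2K+1)}{t(t+1)},$$
for some $p\in\mathcal B$ with $\langle a,p\rangle=1$. Convexity and (5) give $H(w_t)\ge H(w_{2K})-x_t/\sqrt K$. By (6),
$$\ell(w_t)\ge\ell_0+0.9\,x_t .\tag{8}$$

Let $n_k$ count the atoms among $s_{2K+1},\dots,s_t$ that use $u_k$, so that $\sum_k n_k\le L$. Consider $k\in I$.

- If $n_k=0$, then $\operatorname{clip}(P_kw_t/\tau)=e_{k,j_k}$.
- If $n_k\ge1$, this vector has at most $1+n_k$ nonzero coordinates, each at most 1. It differs from $e_{k,j_k}$ by at most $3n_k$ in the norm $\|\cdot\|_1$.

Both parts of (E2) now give
$$\langle a,\nabla H(w_t)\rangle_\Pi\le\frac{-K\rho+3LC_1\rho}{\sqrt K}\le-\frac{\sqrt K\rho}2 .$$
By (E1), $\langle a,a\rangle_\Pi\le1.01$ and $|\langle a,q_k\rangle_\Pi|\le1.02$. By (8), $h'(\ell(w_t))\ge\ell_0$. Using (6), we obtain
$$\langle a,\nabla F(w_t)\rangle_\Pi\le h'(\ell(w_t))\,(1.01-10)+2.04\,\ell_0<0 .$$
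By (4), the next atom contains $a$, which completes the induction.

**The final error.** We have $x_T\ge L/T\ge1/(26C_1)$, so (8) gives $F(w_T)\ge c$. Finally, $A(K)\ge A(T)/\sqrt3$ by (2). ∎

## 10 Lower Bound for Line Search

Line search cannot move uphill. It can, however, be offered an uphill direction at every step, and then it does not move at all.

**Theorem 10.1.** There is a constant $c_1\le1$ such that the following hold for line search and $1\le K\le\sqrt n$.

(a) There is an instance with $G=0$ on which $\mathrm{err}_K\ge c_1\omega(1/K)$ with probability at least $1-1/n$.

(b) Suppose also that $K\ge C_2/r$ and $rA(K)\ge\omega(1/K)$. Then there is an instance with $G=0$ on which, with probability at least $1/5$, we have $\mathrm{err}_t\ge c_1\omega(1/K)$ for all $t\ge0$.

*Proof.* Put $x_0=0.1$ and $\alpha_0=0.1/K$. For $t\in[K]$, define
$$\alpha_t=x_{t-1}/K,\qquad x_t=(1-\alpha_t)x_{t-1}.$$
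Then $\prod_{t\in[K]}(1-\alpha_t)\ge0.9$, and every $x_t$ lies in $[0.09,0.1]$. We may therefore set $\chi_k=K\alpha_{k-1}$ for $k\in[K+1]$. Take $I=[K]$, and start at $w_0=0.1a+\alpha_0(u_0+e_{0,1})\in\mathcal B$.

**The objective.** Let $Dw\in\mathbb R^{K+1}$ have coordinates $(Dw)_k=\langle u_{k-1}-2u_k,w\rangle$, so $\|D\|\le3$. Write $(\cdot)_+$ for the coordinatewise positive part, and define
$$F_0(w)=\tfrac1{100}h(100\langle a,w\rangle)+\tfrac1Kh\big(K\|(Dw)_+\|\big).$$
This function is convex, with gradient
$$\nabla F_0(w)=h'(100\langle a,w\rangle)\,a+D^\top\operatorname{clip}\big(K(Dw)_+\big).$$
Over a distance $t$, the gradient changes by at most $109\min\{1,Kt\}$.

For (a), take $F=F_0$ and any frame, and assume (E1). For (b), take the frame and event of Lemma 8.2, and put
$$F=F_0+h\circ\ell,\qquad\ell(w)=\langle u_{K+1},w\rangle+\lambda H(w)-0.2 .$$
In both cases $f=c\,\omega(1/K)F$ is $\omega$-smooth, by (1) and Lemma 8.3.

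By (5) and (6), we have $\ell\le-0.1$ at every point of $\mathcal B$ orthogonal to $u_{K+1}$. The extra term in (b) is inactive at such points.

**The first $K$ steps.** We show by induction that, for $0\le t\le K$:

- $\langle a,w_t\rangle=x_t$ and $\langle u_t,w_t\rangle=\alpha_t$;
- $\langle u_k,w_t\rangle=0$ for $k>t$, and $(Dw_t)_k\le0$ for $k\le t$.

This is true for $t=0$. If it holds for $t$, the only positive coordinate of $Dw_t$ is $(Dw_t)_{t+1}=\alpha_t$. Hence $\nabla F(w_t)=q_{t+1}$, and Lemma 8.1 gives $s_{t+1}=u_{t+1}+e_{t+1,j}$. In case (b), $j=j_{t+1}$ whenever $t<K$.

Let $t<K$, and put $w(\eta)=(1-\eta)w_t+\eta s_{t+1}$. For $\eta$ near $\alpha_{t+1}$, we have
$$(Dw(\eta))_{t+1}=(1-\eta)\alpha_t-2\eta<0,\qquad(Dw(\eta))_{t+2}=\eta,$$
and no other coordinate is positive. In this neighborhood,
$$F(w(\eta))=(1-\eta)x_t-0.005+K\eta^2/2 .$$
This has a strict local minimum at $\eta=x_t/K=\alpha_{t+1}$. By convexity, it is the unique minimum on $[0,1]$, which proves the induction step.

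In particular $F(w_K)\ge0.085$, and (a) follows.

**Step $K+1$ activates the amplifier.** Consider case (b), and put $w(\eta)=(1-\eta)w_K+\eta s_{K+1}$. For $\eta\in[0.1,1/3]$, no coordinate of $Dw(\eta)$ is positive, and $\langle a,w(\eta)\rangle\ge0.06$. Thus
$$\frac d{d\eta}F(w(\eta))=-x_K+h'(\ell(w(\eta)))\cdot\big(1-\lambda\langle\nabla H(w(\eta)),w_K\rangle\big).$$
Here we used that $\nabla H$ is orthogonal to $s_{K+1}$. The last factor lies in $[0.9,1]$ by (5) and (6).

At $\eta=0.1$ we have $\ell\le0$, so the derivative is negative. At $\eta=1/3$ we have $\ell\ge2/15$, so it is at least $-0.1+0.12>0$. Line search therefore stops inside this interval, at a point where
$$\theta:=h'(\ell(w_{K+1}))\in[0.09,\,1/9].$$

For each $k\in I$, the tag $e_{k,j_k}$ now has weight at least $\frac{0.09}K\cdot0.9\cdot\frac23\ge\tau$. Consequently,
$$g:=\nabla F(w_{K+1})=a+\theta\Big(u_{K+1}+\frac\lambda{\sqrt K}\sum_{k\in I}e_{k,j_k}\Big).$$

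**The algorithm is trapped.** By (E1), (E2) and (6),
$$\langle a,g\rangle_\Pi\le1.01+\theta\,(0.01-20)<0 .$$
By (4), any atom $s$ chosen at this point contains $a$. Both $g$ and $s$ have nonnegative coordinates, so $\langle g,s\rangle\ge1$. On the other hand, $\langle g,w_{K+1}\rangle\le0.1+1.1\,\theta<1$.

Thus $s-w_{K+1}$ is a strict ascent direction, and line search takes step 0. The same argument applies at every later step, so $w_t=w_{K+1}$ for all $t>K$. Finally, $F(w_{K+1})\ge0.06-0.005$, and the earlier values are no smaller. This proves (b). ∎
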